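# Subset Selection in Noise With a Prescribed Subset Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—The regularized FOCUSS algorithm is known to decrease its cost function, and its stable fixed points have at most as many nonzero entries as there are measurements. We strengthen this result so that the number $r$ of nonzero entries can be fixed in advance. The iteration is left unchanged, and an explicit rule sets its regularization parameter at each step. We assume a diversity exponent $p<1$, real columns of norm at most one, any $r$ of which are independent, and a data vector outside a finite union of hyperplanes. From almost every starting point, the iterates then converge at an eventually linear rate to a vector with exactly $r$ nonzero entries. This vector is the least squares fit on its support.**

**For $0<p<1$, the algorithm has a descent function. With a suitable initial parameter, the final squared error is at most the larger of $1+\delta$ times the initial one and $C(p,\delta)\,r^{1-2/p}\|x_0\|_p^2$, where $x_0$ is the starting point and $\delta>0$ is arbitrary. The order in $r$ is optimal in the worst case. We also give a bound in terms of the entropy numbers of the dictionary.**

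***Index Terms*—Diversity measures, FOCUSS, iteratively reweighted least squares, regularization parameter, sparsity, subset selection.**

## I. Introduction

Subset selection seeks a small number of columns of a dictionary $A$ that together represent a data vector $b\in\mathbb R^m$. The problem is NP-hard [2], and FOCUSS [3], [4] approaches it through a sequence of weighted least squares problems. Rao, Engan, Cotter, Palmer, and Kreutz-Delgado [1] derived a regularized version for noisy data. Their main theorem states that, for a constant regularization parameter $\lambda$, the regularized cost is a descent function and the stable fixed points have at most $m$ nonzero entries. In noise, however, the desired subset size $r$ is usually far below $m$. They therefore ask for a sequence $\lambda_k$ under which exactly $r$ columns survive while the fit remains as good as possible, and they report that no dependable method is known [1, Sec. V-B].

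Later work has established convergence results for the noiseless algorithm [5] and for variants with smoothed weights [6], [7]. Damped variants avoid strict saddle points from almost every start [8]. The minimizers of the cost have been studied in [9]–[11]. The closest results on subset size are those of Chen, Ge, Wang, and Ye [11], who give parameter values above which global minimizers, and local minimizers of low enough cost, have fewer than a given number of nonzero entries. These results bound the size from above only. Thresholding methods [12], [13] obtain a given size by discarding entries at each step.

In this paper, we show that the size can be controlled through $\lambda_k$ alone. Let $p<1$ and let the data satisfy the general position assumption of Section II. We give an explicit rule under which regularized FOCUSS converges, from almost every start, to the least squares fit on exactly $r$ columns, for any prescribed $r\le m$ smaller than the dictionary size. For $0<p<1$, we also obtain a descent function and a bound on the final error whose order in $r$ is optimal in the worst case. No incoherence, restricted isometry, or null space condition is needed. To our knowledge, no earlier parameter rule for FOCUSS has these guarantees. We also show that a constant parameter can fail on an open set of starts, whatever its value.

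The results concern exact arithmetic and do not cover $p=1$. We do not bound the number of iterations that precede the linear convergence. The error bound is stated in terms of the starting point, and it does not assert that the best subset is found.

The paper is organized as follows. Section II describes the iteration and our assumptions, and Section III develops the parameter rule. Convergence is proved in Section IV, and the quality of fit is analyzed in Section V. Section VI gives examples that delimit the results, and Section VII concludes.

## II. The Regularized FOCUSS Iteration

Let $A$ be a real $m\times n$ matrix whose columns satisfy $\|a_i\|\le1$, and let $p<1$. With $W=W(x)=\operatorname{diag}(|x[i]|^{1-p/2})$, one step of regularized FOCUSS [1] maps $x$ to

$$T_\lambda(x)=W^2A^T(AW^2A^T+\lambda I)^{-1}b,\qquad \lambda>0. \tag{1}$$

Since $2-p>1$, this map is continuously differentiable on $\mathbb R^n$.

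Define the weights $v[i]=|x[i]|^{2-p}/\lambda$ and put $V=\operatorname{diag}(v)$. The new point $x^+=T_\lambda(x)$ has residual $e=b-Ax^+=(I+AVA^T)^{-1}b$, and so

$$x^+[i]=v[i]\,a_i^Te,\qquad \|e\|\le\|b\|. \tag{2}$$

Let $X$ be the set of vectors with no zero entry. For $x\in X$, the point $x^+$ minimizes

$$Q(z)=\|Az-b\|^2+z^TV^{-1}z. \tag{3}$$

Put $\varphi(t)=(2/p)|t|^p$, or $\varphi(t)=\ln t^2$ if $p=0$. This is a concave function of $t^2$, so that, as in [1, Lemma 1],

$$\varphi(t')\le\varphi(t)+|t|^{p-2}(t'^2-t^2). \tag{4}$$

Here $t\ne0$, and also $t'\neq0$ if $p\le0$. For $0<p<1$, write $E(x)=\|x\|_p^p=\sum_i|x[i]|^p$ for the diversity measure. Then (3) and (4) give the descent property of [1, Th. 2]:

$$J_\lambda(T_\lambda(x))\le J_\lambda(x),\qquad J_\lambda(x)=\|Ax-b\|^2+\frac{2\lambda}{p}E(x). \tag{5}$$

Fix the desired size $r$, with $1\le r\le m$ and $r<n$. The submatrix with columns indexed by $S$ is denoted by $A_S$. We assume the following throughout.

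**(G)** *For every nonempty $S$ with $|S|\le r$, the columns of $A_S$ are linearly independent and $A_S^\dagger b$ has no zero entry.*

The first requirement is implied by the assumption of [1] that any $m$ columns are independent. Given the first, the second excludes only finitely many hyperplanes of vectors $b$. It therefore holds with probability one when the noise has a density.

Let $z_S\in\mathbb R^n$ be $A_S^\dagger b$ padded with zeros, and let $z_\emptyset=0$. Then

$$a_i^T(b-Az_S)\ne0\qquad\text{whenever } |S|<r,\ i\notin S, \tag{6}$$

for otherwise $z_{S\cup\{i\}}=z_S$ would violate (G). In particular, $a_i^Tb\ne0$ for all $i$.

We need two elementary bounds. The first is a form of the uniform boundedness of weighted least squares solutions [14].

*Lemma 1:*

(a) There is a constant $B=B(A,b)$ such that $\|T_\lambda(x)\|\le B$ for all $x$ and $\lambda$.

(b) Let $\tau(\lambda)=(\lambda/(2\|b\|))^{1/(1-p)}$. If $|x[i]|\le\tau(\lambda)$, then $|T_\lambda(x)[i]|\le|x[i]|/2$.

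*Proof:* Consider the closed cone of vectors $d$ that vanish off the support of $x^+$ and satisfy $d[i]x^+[i]\ge0$ for all $i$. If such a $d$ has $Ad=0$, then (2) gives

$$0=e^TAd=\sum_{x^+[i]\ne0}d[i]\,x^+[i]/v[i],$$

and hence $d=0$. By compactness, $\|d\|\le C\|Ad\|$ on the cone. Only finitely many cones occur and $\|Ax^+\|\le2\|b\|$, which proves (a).

Part (b) follows from (2), since $|x^+[i]|\le\|b\|\,|x[i]|^{2-p}/\lambda$. □

## III. Choosing the Regularization Parameter

Let $\sigma_j(x)$ be the $j$th largest singular value of $AW(x)$, with $\sigma_j=0$ for $j>m$. Let $\mu(x)$ be the $(r+1)$st largest of the magnitudes $|x[i]|$.

### A. Removing Surplus Columns

We will see in Theorem 1 that a fixed point $x$ of $T_\lambda$ with more than $r$ nonzero entries is unstable if $\sigma_{r+1}(x)^2<(1-p)\lambda$. We therefore maintain a *level* $L_k$ that is doubled whenever this inequality fails to hold with a margin of two. The level is never lowered, and it will settle after finitely many changes.

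### B. Releasing the Parameter

A parameter that removes the surplus columns may remove too many, and it biases those that remain. Lemma 1(b) tells us how far it can be lowered. The choice $\tau(\lambda)=\mu(x)$ still halves all entries other than the $r$ largest. We denote the resulting step by

$$U(x)=T_\lambda(x),\qquad \lambda=2\|b\|\,\mu(x)^{1-p},\qquad x\in X.$$

It satisfies

$$\mu(U(x))\le\mu(x)/2. \tag{7}$$

The idea of tying a parameter to the $(r+1)$st largest entry is borrowed from the smoothing rule of [6] and the thresholding rule of [13].

### C. The Complete Rule

Choose $x_0$ and an initial level $L_{-1}=2^j$, where $j$ is any integer. For $k\ge0$, set

$$
\begin{aligned}
L_k&=\begin{cases}2L_{k-1},&\text{if }\sigma_{r+1}(x_k)^2>\tfrac12(1-p)L_{k-1},\\ L_{k-1},&\text{otherwise,}\end{cases}\\
\lambda_k&=\min\{L_k,\ 2\|b\|\,\mu(x_k)^{1-p}\},\\
x_{k+1}&=T_{\lambda_k}(x_k).
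\end{aligned} \tag{8}
$$

The *release time* $K$ is the first $k$ at which the second term attains the minimum. By (7), and because $L_k$ is nondecreasing, the second term also attains it at all later times. Thus $x_{k+1}=T_{L_k}(x_k)$ for $k<K$, and $x_{k+1}=U(x_k)$ for $k\ge K$.

## IV. Convergence Results

Two facts must be established. First, the release time is finite, so that no more than $r$ columns survive. Second, no fewer than $r$ columns survive the release. Both fail only on a null set of starting points, where "null" refers to Lebesgue measure. The constants $c,C>0$ below do not depend on $k$.

### A. Behavior Before the Release

We begin by showing that exceptional null sets remain null when traced back through the iteration.

*Lemma 2:* Under each of the maps $T_\lambda$ and $U$, the preimage in $X$ of a null set is null.

*Proof:* Each map is the composition of $x\mapsto v$ with

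$$R(v)=(A^TA+V^{-1})^{-1}A^Tb,\qquad v\in(0,\infty)^n.$$

For $T_\lambda$, the first map is a diffeomorphism on each orthant. For $U$, consider the part of an orthant where $\mu(x)=|x[j]|$. There,

$$\ln v[i]=(2-p)\ln|x[i]|-(1-p)\ln|x[j]|-\ln(2\|b\|).$$

This is an affine function of $\ln|x|$ whose matrix has eigenvalues $2-p$ and $1$, so it is invertible. In both cases, preimages of null sets under $x\mapsto v$ are null.

Each entry of $R$ is a rational function. It is not identically zero, because $R(\nu v)[i]/\nu\to v[i]a_i^Tb\ne0$ as $\nu\to0$. Hence $R(v)\in X$ on an open set of full measure. The Jacobian of $R$ is

$$(A^TA+V^{-1})^{-1}\operatorname{diag}\big(R(v)[i]/v[i]^2\big),$$

which is nonsingular on that set. So $R$ is a local diffeomorphism there, and the claim follows. □

The complement of $X$ is null. Consequently, given a null set $Z$ and countably many of these maps, almost every $x_0$ is sent into $X\setminus Z$ by every finite composition of them.

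The next theorem treats a constant parameter. Its proof adapts two standard tools: the Łojasiewicz argument for descent methods [15] and the stable manifold argument of [8], [16].

*Theorem 1:* Let $\lambda>0$ be constant. From every $x_0$, the iterates $x_{k+1}=T_\lambda(x_k)$ converge to a fixed point $\bar x$. For almost every $x_0$, either $\bar x=0$ or the number $s$ of nonzero entries of $\bar x$ satisfies

$$\sigma_s(\bar x)^2\ge(1-p)\lambda. \tag{9}$$

*Proof:* *Convergence.* Let $S$ be the set of indices $i$ with $|x_k[i]|>\tau(\lambda)$ for all $k$, and put $\eta_k=\sum_{i\notin S}|x_k[i]|$. By Lemma 1(b), $\eta_{k+1}\le\eta_k/2$ for large $k$. If $S$ is empty, we are done.

Otherwise, let $y_k$ be the restriction of $x_k$ to $S$. By Lemma 1(a), it remains in a compact set on which

$$f(y)=\|A_Sy-b\|^2+\lambda\sum_{i\in S}\varphi(y[i])$$

is analytic. Put $\Delta_k=y_{k+1}-y_k$ and $M_k=A_S^TA_S+\lambda\operatorname{diag}(|y_k[i]|^{p-2})$. The eigenvalues of $M_k$ stay in a compact subset of $(0,\infty)$. The equations (2) for $i\in S$ give

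$$\nabla f(y_k)=-2M_k\Delta_k+O(\eta_k).$$

Together with (4), this yields

$$f(y_{k+1})\le f(y_k)+\nabla f(y_k)^T\Delta_k+\Delta_k^TM_k\Delta_k\le f(y_k)-c\|\Delta_k\|^2+C\eta_k.$$

Set $h_k=f(y_k)+C_1\eta_k$ with $C_1$ sufficiently large, and $\zeta_k=(\|\Delta_k\|^2+\eta_k)^{1/2}$. For large $k$,

$$h_k-h_{k+1}\ge c\,\zeta_k^2,\qquad \|\nabla f(y_k)\|\le C\zeta_k.$$

Thus $h_k$ decreases to a limit $h_*$, and $f=h_*$ at every limit point of $y_k$.

The Łojasiewicz inequality [15] states that an analytic $f$ satisfies $|f(y)-f(\bar y)|^\vartheta\le C\|\nabla f(y)\|$ near any point $\bar y$, for some $\vartheta<1$. By compactness, one exponent $\vartheta\in[1/2,1)$ serves for all limit points. Since $\eta_k^\vartheta\le\zeta_k$ for large $k$, we obtain $(h_k-h_*)^\vartheta\le C\zeta_k$.

If $h_k=h_*$ for some large $k$, the sequence is constant from then on. Otherwise, concavity of $t^{1-\vartheta}$ gives

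$$(h_k-h_*)^{1-\vartheta}-(h_{k+1}-h_*)^{1-\vartheta}\ge(1-\vartheta)\frac{h_k-h_{k+1}}{(h_k-h_*)^\vartheta}\ge c\,\zeta_k.$$

Hence $\sum_k\|\Delta_k\|<\infty$ and $x_k$ converges. The limit is a fixed point by continuity.

*Instability.* Let $\bar x$ be a fixed point with support $S$ of size $s\ge1$. The rows and columns of the Jacobian of $T_\lambda$ at $\bar x$ that lie outside $S$ vanish, because $|t|^{2-p}$ and its derivative vanish at zero. Differentiating the normal equations of (3) on $S$ shows that the remaining block is

$$(2-p)\,W_S\big(I+\lambda^{-1}W_SA_S^TA_SW_S\big)^{-1}W_S^{-1},$$

where $W_S$ is the block of $W(\bar x)$ on $S$. The Jacobian is therefore diagonalizable, with nonzero eigenvalues

$$\frac{2-p}{1+\sigma_j(\bar x)^2/\lambda},\qquad 1\le j\le s.$$

If (9) fails, one of them exceeds one.

In that case, use eigenvector coordinates and split a vector as $d=(d^u,d^c)$, according to whether the eigenvalue exceeds one or not. Use the norm $\max(\|d^u\|,\|d^c\|)$. Choose $\nu>0$ such that the expanding eigenvalues are at least $1+3\nu$. Choose a closed ball around $\bar x$ on which $T_\lambda$ differs from its linearization by a $\nu$-Lipschitz map.

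Suppose that two distinct orbits stay in the ball and that their difference satisfies $\|d^u\|\ge\|d^c\|$. After one step, the two parts of the difference have norms at least $(1+2\nu)\|d^u\|$ and at most $(1+\nu)\|d^u\|$, respectively. The inequality therefore persists and the difference grows without bound, which is impossible.

It follows that the closed set of points whose orbit stays in the ball meets each translate of the expanding subspace at most once. By Fubini's theorem, this set is null. The interiors of countably many such balls cover all fixed points that violate (9). An orbit converging to one of these points eventually stays in one of the balls, and Lemma 2 completes the proof. □

### B. Behavior After the Release

As $\lambda_k\to0$, some weights tend to infinity and others to zero, so we introduce coordinates that remain regular. Fix $S$ with $|S|\le r$, and define

$$
(t[i],\xi[i])=\begin{cases}(1/v[i],\ x^+[i]),& i\in S,\\ (v[i],\ a_i^Te),& i\notin S.\end{cases}
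$$

In these variables, (2) becomes

$$e+A_S\xi_S+A_{S^c}\operatorname{diag}(t_{S^c})A_{S^c}^Te=b,\qquad A_S^Te=\operatorname{diag}(t_S)\,\xi_S. \tag{10}$$

This linear system for $(e,\xi_S)$ is nonsingular at $t=0$. Hence $\xi$ extends to a smooth function of $t$ near zero. Its value $\xi(0)$ equals $z_S$ on $S$ and $A^T(b-Az_S)$ off $S$.

From now on, we write $\mu_k=\mu(x_k)$, $e_k=b-Ax_k$, and

$$\beta=2^{-\min(1,\,1-p)}.$$

Along an orbit of $U$, inequality (7) gives $\mu_k+\mu_k^{1-p}=O(\beta^k)$.

*Lemma 3:* Let $x_{k+1}=U(x_k)$, with all $x_k\in X$. Then $x_k\to z_S$ for some $S$ with $|S|\le r$. If $|S|=r$, then $\|x_k-z_S\|=O(\beta^k)$.

*Proof:* Let $I_k$ index $r$ entries of $x_k$ of largest magnitude, and let $\hat x_k$ be $x_k$ with all other entries set to zero. Then $\|\hat x_k-x_k\|=O(\mu_k)$. Since $x_{k+1}$ minimizes the quadratic (3),

$$\|e_{k+1}\|^2+\|A(\hat x_k-x_{k+1})\|^2\le Q(\hat x_k)=\|A\hat x_k-b\|^2+\lambda_k\sum_{i\in I_k}|x_k[i]|^p.$$

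For $k\ge1$, we have $\mu_k\le|x_k[i]|\le B$ on $I_k$. For either sign of $p$, the right side is therefore $\|e_k\|^2+O(\mu_k+\mu_k^{1-p})$. Summing over $k$ shows that $A(\hat x_k-x_{k+1})\to0$.

The entries of $x_{k+1}$ outside $I_k$ are at most $\mu_k/2$ in magnitude, and the columns indexed by $I_k$ are independent. Hence $x_{k+1}-x_k\to0$.

Let $\bar x$ be a limit point, with support $S$. Then $|S|\le r$, since $\mu_k\to0$. Along the corresponding subsequence, (2) gives, for $i\in S$,

$$a_i^Te_{k+1}=\lambda_k\,x_{k+1}[i]\,/\,|x_k[i]|^{2-p}\to0.$$

Thus $\bar x=z_S$. A bounded sequence with vanishing steps and finitely many limit points converges.

If $|S|=r$, the entries outside $S$ are eventually at most $\mu_k$ in magnitude. At step $k$, we then have $t=O(\mu_k^{1-p})$ on $S$ and $t=O(\mu_k)$ off $S$. The rate follows from the smoothness of $\xi(t)$. □

The next lemma is the key to obtaining exactly $r$ columns. If fewer survive, then two vanishing entries must remain comparable forever, although each step multiplies the logarithm of their ratio by about $2-p$.

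*Lemma 4:* The set of points whose orbit under $U$ stays in $X$ and converges to some $z_S$ with $|S|<r$ is null.

*Proof:* Fix $S$ with $s=|S|<r$. Let $\omega_k=\ln v_k$ be the vector of logarithmic weights used at step $k$, and write $t(\omega_k)$ for the corresponding $t$.

*Step 1: Two vanishing entries remain comparable.* Consider an orbit converging to $z_S$, and put $m_k=\max_{i\notin S}|x_k[i]|$. By (2) and (6), for large $k$ and $i\notin S$,

$$\frac{|x_{k+1}[i]|}{|x_k[i]|}=\Big(\frac{|x_k[i]|}{\mu_k}\Big)^{1-p}\frac{|a_i^Te_{k+1}|}{2\|b\|}\ge c\Big(\frac{|x_k[i]|}{\mu_k}\Big)^{1-p}.$$

If $c(m_k/\mu_k)^{1-p}\ge1$ at some large $k$, then $m_{k+1}\ge m_k$. By (7), the same condition holds at all later times, contradicting $m_k\to0$. Hence $m_k\le C\mu_k$, and it follows that

$$\|t(\omega_k)\|_\infty=O(\beta^k). \tag{11}$$

For large $k$, the number $\mu_k$ is the $(r+1-s)$th largest magnitude outside $S$, and $r+1-s\ge2$. The two largest magnitudes outside $S$ thus lie in $[\mu_k,C\mu_k]$. Consequently, there are distinct $i,j\notin S$ for which $D_k=\omega_k[i]-\omega_k[j]$ is bounded along a subsequence.

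By (2) and (6),

$$D_{k+1}=(2-p)\Big(D_k+\ln\Big|\frac{a_i^Te_{k+1}}{a_j^Te_{k+1}}\Big|\Big)=(2-p)D_k+O(1).$$

Therefore $(2-p)^{-k}D_k$ converges, and its limit must be zero:

$$(2-p)^{-k}\big(\omega_k[i]-\omega_k[j]\big)\to0. \tag{12}$$

*Step 2: The recursion for small $t$.* By (G) and (6), $\xi(0)$ has no zero entry. Choose $\nu_0>0$ such that two properties hold for $\|t\|_\infty\le\nu_0$. First, $g=\ln|\xi|$, taken entrywise, is smooth with bounded derivatives. Second, every entry of $x^+$ on $S$ exceeds every entry off $S$ in magnitude.

In this region, one step of $U$ takes $\omega$ to $\omega^+$, where

$$
\begin{aligned}
u[l]&=\begin{cases}g[l],& l\in S,\\ \omega[l]+g[l],& l\notin S,\end{cases}\\
\omega^+[l]&=(2-p)u[l]-(1-p)M(u)-\ln(2\|b\|).
\end{aligned} \tag{13}
$$

Here $u=\ln|x^+|$, and $M(u)$ is the $(r+1-s)$th largest entry of $u$ outside $S$.

For $0<a\le\nu_0$, the set $\{\omega:\|t(\omega)\|_\infty\le a\}$ is convex. Since $|\partial t[l]/\partial\omega[l]|=t[l]$, the function $g$ is $Ca$-Lipschitz in $\omega$ on this set, in the maximum norm.

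For $0<\nu\le\nu_0$, let $Z_{S,i,j}$ be the Borel set of vectors $\omega_0$ whose orbit under (13) satisfies (12) and

$$\|t(\omega_k)\|_\infty\le\nu\beta^k\qquad\text{for all }k\ge0.$$

By (11) and (12), every orbit considered in Step 1 enters one of these sets.

*Step 3: These sets are null.* Take two orbits starting in $Z_{S,i,j}$, with difference $d_k$, and put

$$H_k=\max\Big\{\|d_k\|_\infty,\ \max_{l,l'\notin S}|d_k[l]-d_k[l']|\Big\}.$$

The difference between the two values of the order statistic $M$ lies between the smallest and the largest difference of its arguments. Hence (13) gives

$$
d_{k+1}[l]=\begin{cases}-(1-p)\bar d_k+O(\nu\beta^kH_k),& l\in S,\\ d_k[l]+(1-p)(d_k[l]-\bar d_k)+O(\nu\beta^kH_k),& l\notin S,\end{cases}
$$

where $\bar d_k$ lies between the extreme entries of $d_k$ outside $S$. The implied constants do not depend on $\nu$ or on the orbits. With $F_k=d_k[i]-d_k[j]$, we obtain

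$$H_{k+1}\le(2-p+C\nu\beta^k)H_k,\qquad |F_{k+1}-(2-p)F_k|\le C\nu\beta^kH_k.$$

Choose $\nu$ so that $C\nu/(1-\beta)\le1/2$. The first inequality gives $H_k\le\exp(1/2)(2-p)^kH_0$. The second then gives

$$|(2-p)^{-k}F_k-F_0|\le\tfrac12\exp(1/2)H_0.$$

By (12), $(2-p)^{-k}F_k\to0$, so $|F_0|\le0.9H_0$.

If the two starting vectors differ only in entry $i$, then $|F_0|=H_0$, and they must coincide. Thus $Z_{S,i,j}$ meets each line parallel to the $i$th axis at most once, and it is null.

There are finitely many triples $(S,i,j)$. The proof of Lemma 2 shows that $x\mapsto\omega$ pulls null sets back to null sets, and the lemma itself traces them back to the starting point. □

### C. The Main Result

*Theorem 2:* Let $p<1$, $\|a_i\|\le1$, $1\le r\le m$, and $r<n$, and assume (G). There is a null set such that, for every $x_0$ outside it and every initial level that is a power of two, algorithm (8) has the following properties.

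(a) All iterates lie in $X$, and the release time $K$ is finite.

(b) The iterates converge to a vector $x_*$ with exactly $r$ nonzero entries, and $x_*$ is the least squares solution on its support. Moreover, $\|x_k-x_*\|=O(\beta^k)$, $\lambda_k\to0$, and $AW(x_k)$ converges to a matrix of rank $r$.

(c) If $0<p<1$, then $\Phi_k=J_{\lambda_k}(x_k)/L_k$ is nonincreasing in $k$.

*Proof:* Let $Z$ be the union of the exceptional set of Lemma 4 and the exceptional sets of Theorem 1 for all $\lambda=2^j$. Each step of (8) applies $U$ or one of the maps $T_{2^j}$. By Lemma 2, for almost every $x_0$, all iterates lie in $X\setminus Z$, whatever the initial level.

By Lemma 1(a), $\sigma_{r+1}(x_k)$ is bounded, so $L_k$ is eventually equal to a constant $L$. Suppose that the release never occurs. Then, for all large $k$,

$$\lambda_k=L,\qquad \mu(x_k)>\tau(L),\qquad \sigma_{r+1}(x_k)^2\le\tfrac12(1-p)L.$$

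By Theorem 1, $x_k$ converges to some $\bar x$. Since $\mu(\bar x)\ge\tau(L)>0$, this limit has $s\ge r+1$ nonzero entries. But then

$$\sigma_s(\bar x)^2\le\sigma_{r+1}(\bar x)^2\le\tfrac12(1-p)L,$$

which contradicts (9). This proves (a).

From time $K$ on, the iterates form an orbit of $U$. By Lemmas 3 and 4, they converge at the stated rate to some $z_S$ with $|S|=r$. By (G), $z_S$ has exactly $r$ nonzero entries and $AW(z_S)$ has rank $r$. Also, $\lambda_k\to0$ by (7). This proves (b).

For (c), note that $1/L_k$ is nonincreasing. The ratio $\lambda_k/L_k$ is also nonincreasing, since it equals one before the release and decreases after it. Together with (5), this gives

$$\Phi_{k+1}\le J_{\lambda_k}(x_{k+1})/L_k\le\Phi_k. \tag{14}$$

□

## V. Quality of Fit

We now show that the prescribed size is not obtained at the expense of a poor representation. Throughout this section, $0<p<1$.

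Let $\epsilon_k$ be the $k$th entropy number of $\{Ax:\|x\|_p\le1\}$. This is the infimum of the radii for which $2^k$ Euclidean balls cover the set. Define

$$\kappa_r=\min\big\{(r+1)^{1-2/p},\ 2\pi\exp(2/p)\,\epsilon_{r+1}^2\big\}.$$

The first term is the same for all dictionaries. The second can be much smaller when the columns lie near a low-dimensional set.

The level is raised only when $\sigma_{r+1}$ is large, so we first bound this singular value by the diversity. The passage from determinants to entropy numbers follows the analysis of orthogonal matching pursuit in [17], [18].

*Lemma 5:* For every $x$, we have $\sigma_{r+1}(x)^2\le\kappa_rE(x)^{2/p-1}$.

*Proof:* Put $k=r+1$, $\alpha=p/(2-p)\in(0,1)$, and $P=W(x)A^TAW(x)$. Note that $1/\alpha=2/p-1$. By the spectral theorem and Jensen's inequality,

$$(P^\alpha)_{ii}\le(P_{ii})^\alpha\le|x[i]|^p.$$

Therefore $k\sigma_k^{2\alpha}\le\operatorname{tr}P^\alpha\le E(x)$, which is the first bound.

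For the second, let $\Delta^k$ be the largest value of $\det(A_S^TA_S)$ over $|S|=k$. The product of the $k$ largest eigenvalues of $P$ is at most the sum of its principal minors of order $k$. Hence

$$\sigma_k^{2k}\le\Delta^k\sum_{|S|=k}\prod_{i\in S}|x[i]|^{2-p}\le\Delta^k\Big(\sum_{|S|=k}\prod_{i\in S}|x[i]|^{p}\Big)^{1/\alpha}\le\Delta^k\Big(\frac{E(x)^k}{k!}\Big)^{1/\alpha}.$$

Since $k!\ge k^k\exp(-k)$, this gives

$$\sigma_k^2\le\exp(2/p-1)\,\Delta\,k^{1-2/p}\,E(x)^{2/p-1}. \tag{15}$$

If $\Delta=0$, we are done. Otherwise, take a maximizing $S$. The cube $[-k^{-1/p},k^{-1/p}]^S$ lies in the unit $\ell_p$ ball, and its image under $A_S$ has $k$-dimensional volume $\Delta^{k/2}(2k^{-1/p})^k$. The Euclidean unit ball of $\mathbb R^k$ has volume at most $(2\pi\exp(1)/k)^{k/2}$.

Project a cover by $2^k$ balls onto the range of $A_S$ and compare volumes. The result is

$$\Delta\,k^{1-2/p}\le2\pi\exp(1)\,\epsilon_k^2.$$

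Substituting this in (15) completes the proof. □

*Theorem 3:* In the setting of Theorem 2, let $0<p<1$ and $\delta>0$. Let $x_0$ lie outside the exceptional null set and satisfy $Ax_0\ne b$. Take $L_{-1}$ to be the largest power of two such that

$$(2/p)L_{-1}E(x_0)\le\delta\|Ax_0-b\|^2.$$

Then the limit $x_*$ satisfies

$$\|Ax_*-b\|^2\le\max\Big\{(1+\delta)\|Ax_0-b\|^2,\ \ \frac{8(1+2/\delta)^{2/p}}{p(1-p)}\,\kappa_r\|x_0\|_p^2\Big\}. \tag{16}$$

*Proof:* Put $\rho_0=\|Ax_0-b\|^2$ and $\bar E=E(x_0)+p\rho_0/(2L_{-1})$. The choice of $L_{-1}$ gives

$$(2/p)L_{-1}\bar E\le(1+\delta)\rho_0,\qquad \bar E\le(1+2/\delta)E(x_0). \tag{17}$$

We have $\Phi_0\le(2/p)\bar E$. For $1\le k\le K$, we also have $\lambda_{k-1}=L_{k-1}$, so (14) gives

$$(2/p)E(x_k)\le J_{\lambda_{k-1}}(x_k)/L_{k-1}\le\Phi_0.$$

Thus $E(x_k)\le\bar E$ for $0\le k\le K$.

A doubling at step $k$ produces $L_k<4\sigma_{r+1}(x_k)^2/(1-p)$. By Lemma 5,

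$$L_K\le\max\Big\{L_{-1},\ \frac{4\kappa_r\bar E^{2/p-1}}{1-p}\Big\}. \tag{18}$$

From time $K$ on, $\lambda_k$ decreases, and so $J_{\lambda_k}(x_k)$ is nonincreasing by (5). Therefore

$$\|Ax_*-b\|^2\le J_{\lambda_K}(x_K)=L_K\Phi_K\le(2/p)L_K\bar E.$$

Combining this with (17) and (18) gives (16). □

For example, $\delta=4/p$ makes the factor $(1+2/\delta)^{2/p}$ smaller than $\exp(1)$.

The existence of $r$-term approximations with squared error of order $r^{1-2/p}$ is due to DeVore and Temlyakov [19]. What Theorem 3 adds is that the FOCUSS iteration itself attains this order, with exactly $r$ columns, from almost every start whose initial error is of at most that order.

## VI. Examples

Assumption (G) holds in each of the following examples.

### A. A Constant Parameter Does Not Suffice

Let $m=n=2$ and $r=1$. For small $h>0$, take

$$a_{1,2}=\big(\pm\sqrt{1-h/2},\ \sqrt{h/2}\big)^T,\qquad b=a_1+a_2.$$

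Then $a_i^Tb=h$, and the smallest eigenvalue of $A^TA$ is $h$.

A fixed point of $T_\lambda$ with a single nonzero entry $t$ satisfies $t+\lambda\operatorname{sgn}(t)|t|^{p-1}=h$. This forces $0<t<h$ and $\lambda<h^{2-p}$.

For such a $\lambda$, let $z=(1,1)^T$, $x\in[1/2,3/2]^2$, and $\Pi=W(x)^{-2}$. Then

$$\|T_\lambda(x)-z\|=\lambda\|(A^TA+\lambda\Pi)^{-1}\Pi z\|\le\sqrt2\,2^{2-p}h^{1-p},$$

which is at most $1/2$ when $h$ is small. The iterates therefore never leave the square.

Hence no constant $\lambda$ selects exactly one column from any start in this square. Rule (8) does so from almost every start in it.

### B. Exceptional Starting Points Cannot Be Avoided

Let $A=I_2$, $b=x_0=(1,1)^T$, and $r=1$. The two entries of $x_k$ remain equal under every sequence $\lambda_k$. No parameter rule can therefore give exactly $r$ nonzero entries from every start.

### C. The Order of the Error Is Optimal

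Let $n=m=2(r+1)$, $A=I$, and $b[i]=n^{-1/p}$ for all $i$, so that $\|b\|_p=1$. Every vector with $r$ nonzero entries has squared error at least

$$(n-r)n^{-2/p}\ge2^{-2/p}(r+1)^{1-2/p}.$$

Taking $x_0$ close to $b$ shows that no method can improve the order $r^{1-2/p}$ in (16).

### D. Truncation Does Not Attain This Order

Let $f_0,\dots,f_r,f'_0,\dots,f'_r$ be orthonormal. Use the $2r$ columns $(f_0+f_i)/\sqrt2$ and $(f'_0+f'_i)/\sqrt2$, where $1\le i\le r$. Let $b=Ax^\circ$, where every entry of $x^\circ$ equals $(2r)^{-1/p}$.

Consider starts $x_0$ close to $x^\circ$ whose entries are larger on the first group of columns than on the second. Keeping the $r$ largest entries of $x_0$ and refitting by least squares leaves the squared error

$$\tfrac12(r^2+r)(2r)^{-2/p}.$$

This is of order $r^{2-2/p}$. From almost every such start, Theorem 3 gives an error of order at most $r^{1-2/p}$.

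## VII. Conclusion

We have given a rule for the regularization parameter that controls the size of the subset selected by FOCUSS. The rule doubles the parameter until the surplus columns become unstable, and it then lowers the parameter at a pace that continues to suppress all but $r$ entries.

For $p<1$ and data in general position, almost every start leads to the least squares fit on exactly $r$ columns. This sharpens the bound of $m$ nonzero entries in [1] and answers the question on subset size raised there. For $0<p<1$, the descent property is retained, and a suitable initial level gives a final error of the best possible worst-case order in $r$. Bounding the release time from a random start, and testing the rule in finite precision, remain to be done.
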